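# Approximating Densest Subhypergraphs, and Radon Basis Pursuit for Small Cliques, at the Log-Density Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Radon basis pursuit explains data on the $j$-sets of an $n$-node network by a combination of $k$-cliques with least $\ell_1$ norm. It is a linear program with $\binom nk$ variables, and its separation problem is a signed version of Densest $k$-Subhypergraph. Write $k=n^\kappa$, and fix $j\ge2$ and $\varepsilon>0$. We approximate Densest $k$-Subhypergraph on $j$-uniform hypergraphs within $O(n^{(j-1)\kappa(1-\kappa)+\varepsilon})\le O(n^{(j-1)/4+\varepsilon})$ in polynomial time, for every $k$. For $j=3$ this lowers the exponent from $0.698$ to $1/2$. We obtain the same ratio for Radon basis pursuit, with arbitrary data and noise tolerance, when $\kappa\le1/(j+\sqrt{j^2-2j+2})$. Assuming the Hypergraph Dense versus Random conjecture, the exponent is optimal for each $0<\kappa\le1/2$, both for the hypergraph problem and for basis pursuit algorithms that also return a dual solution.

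## 1 Introduction

Interactions in a network are usually recorded on pairs or other small sets, although they are produced by larger groups. Jiang, Yao, Liu and Guibas (2011) proposed to recover the groups by $\ell_1$ minimization over a dictionary of cliques, a method they named *Radon basis pursuit*. The dictionary is too large to write down, so they generate its columns one at a time and stop when the duality gap is small. Each step has to find a clique of large dual weight. They use a greedy rule for this step and quote an approximation factor of $0.94$. That factor comes from an average-case analysis and gives no guarantee for arbitrary dual weights.

Recovery of random cliques of fixed size from pairwise data is now well understood (Bresler et al., 2025). We study the worst-case computational question: how small a duality gap can be reached in time polynomial in both $n$ and $k$?

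For weights in $\{0,1\}$, the search for a column is the Densest $k$-Subhypergraph problem. On graphs, Bhaskara et al. (2010) achieved the ratio $n^{1/4+\varepsilon}$. This matches the *log-density threshold*, below which a dense subgraph appears to be undetectable in a random graph. On $j$-uniform hypergraphs the corresponding threshold is $n^{(j-1)/4}$, and it is supported by Sherali–Adams integrality gaps (Chlamtáč and Manurangsi, 2018). To our knowledge, no algorithm has reached it for any $j\ge3$. The best ratio we know of for $j=3$ is $n^{0.698}$ (Chlamtáč et al., 2018).

We reach the threshold for every $j$. Basis pursuit poses a second difficulty, because its dual weights have both signs and can cancel on a dense set. We overcome this for cliques up to a fixed power of $n$, which is about $n^{0.29}$ for pairwise data.

Section 2 explains the main idea. Section 3 states the results and reduces basis pursuit to the search for one clique. Section 4 proves the central counting theorem, and Section 5 turns it into an approximation algorithm. Section 6 proves conditional optimality, and Section 7 concludes.

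## 2 Main Idea

We begin with notation. Let $V$ be a set of $n$ nodes and let $2\le j\le k\le n$. Put

$$\kappa=\frac{\log k}{\log n},\qquad \rho=k^{(j-1)(1-\kappa)}=n^{(j-1)\kappa(1-\kappa)},\qquad \kappa_j=\frac1{j+\sqrt{j^2-2j+2}}.$$

The number $\kappa_j$ is the smaller root of $j\kappa-(j-1)\kappa^2=1/2$. It lies between $1/(2j)$ and $1/(2j-1)$. For weights $\gamma$ on the $j$-sets, write $\gamma(S)=\sum_{\sigma\subseteq S}\gamma_\sigma$. For a hypergraph $H$, write $e_H(S)$ for the number of edges inside $S$.

Inputs are rational and algorithms are deterministic. Implied constants and the exponents of running times may depend on $j$ and $\varepsilon$, but not on $k$.

Let $S$ be an unknown dense $k$-set. The method of Bhaskara et al. (2010) can be viewed as improving a candidate set $W$ with respect to the score $|W\cap S|/|W|^\kappa$. A large candidate is intersected with a neighborhood, and a small one is replaced by its set of neighbors. In a hypergraph, such a step produces a set of tuples. The gain in score can then be spread over several coordinates, and keeping only one of them can lose it.

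We therefore keep one candidate for each of the $j$ coordinates and multiply their scores. We maintain that *at most one candidate has size below $k$*. Under this condition, we can bound the number of edges between the candidates. Conversely, those edges can be decomposed into new candidates that satisfy the same condition. If either step fails, it exhibits a dense set. If neither fails and $S$ is too dense, the product of the scores grows by $n^\varepsilon$ in every round, which is impossible after $j/\varepsilon$ rounds.

## 3 Radon Basis Pursuit

### 3.1 Mathematical Formulation

Let $A$ be the inclusion matrix of $j$-sets against $k$-sets: $A_{\sigma\tau}=1$ if $\sigma\subseteq\tau$, and $A_{\sigma\tau}=0$ otherwise. It has full row rank for $j\le k\le n-j$ (Gottlieb, 1966). Given data $b$ and a tolerance $\delta\ge0$, Radon basis pursuit and its dual are

$$(\mathcal P)\qquad \min\ \|x\|_1\quad\text{s.t.}\quad\|Ax-b\|_\infty\le\delta,$$

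$$(\mathcal D)\qquad \max\ b^T\gamma-\delta\|\gamma\|_1\quad\text{s.t.}\quad\|A^T\gamma\|_\infty\le1.$$

The *pricing problem* asks for a $k$-set $\tau$ that maximizes $|\gamma(\tau)|$. Its optimum is $\|A^T\gamma\|_\infty$.

### 3.2 Main Results

**Theorem 3.1.** *Fix $j\ge2$ and $\varepsilon>0$. The pricing problem can be approximated within $O(\rho n^\varepsilon)$ in polynomial time in each of the following cases:*

1. *$\gamma\ge0$ and $j\le k\le n$;*
2. *$\gamma$ is arbitrary and $j\le k\le n^{\kappa_j}$.*

*In particular, Densest $k$-Subhypergraph on $j$-uniform hypergraphs has a polynomial time $O(n^{(j-1)/4+\varepsilon})$-approximation.*

**Theorem 3.2.** *Fix $j\ge2$ and $\varepsilon>0$. Given $j\le k\le n^{\kappa_j}$, any $b$ and any $\delta\ge0$, one can compute in polynomial time feasible solutions $x$ of $(\mathcal P)$ and $\gamma$ of $(\mathcal D)$ with*

$$\|x\|_1\le O(\rho n^\varepsilon)\,\bigl(b^T\gamma-\delta\|\gamma\|_1\bigr).$$

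The vector $x$ is returned as a list of its nonzero entries.

### 3.3 Connection with the Pricing Problem

Theorem 3.2 follows from Theorem 3.1 and the next proposition. This use of approximate separation is standard; see Carr and Vempala (2002).

We need the following form of the ellipsoid method (Grötschel, Lovász and Schrijver, 1988, Theorem 6.4.1). Given a separation oracle for a polyhedron whose defining inequalities each have polynomial encoding length, one can decide in polynomial time whether the polyhedron is empty.

**Proposition 3.3.** *Let $j\le k\le n-j$. A polynomial time $r$-approximation for pricing yields, in polynomial time, feasible solutions of $(\mathcal P)$ and $(\mathcal D)$ whose values differ by a factor of at most $2r$.*

*Proof.* If $\|b\|_\infty\le\delta$, return $x=0$ and $\gamma=0$. Otherwise the common optimum $v^*$ is a positive rational of polynomial encoding length.

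For $v>0$, run the ellipsoid method on the set of feasible $\gamma$ with objective value at least $v$. The objective constraint is easy to separate. At a query $\gamma$ that satisfies it, call the pricing algorithm to get $\tau$. If $|\gamma(\tau)|>1$, return this violated constraint. Otherwise stop: $\gamma/r$ is feasible for $(\mathcal D)$ and has value at least $v/r$.

If we never stop in this way, the method declares the set empty. The same run is valid for the relaxation that keeps only the polynomially many cliques returned. By duality, $(\mathcal P)$ restricted to those columns has a solution of value at most $v$, and we compute it.

The first outcome occurs when $v<v^*$, and the second when $v>rv^*$. By trying polynomially many powers of two, we find $v$ with the first outcome at $v$ and the second at $2v$. ∎

**Remark.** Theorem 3.2 also holds for the mixed dictionary of all clique sizes from $j$ to $k$, with a positive rational scaling for each size. One prices each size separately, using that $\kappa(1-\kappa)$ increases on $[0,1/2]$.

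## 4 Mathematical Theory

Let $H$ be a $j$-uniform hypergraph on $V$, and let $\vec H\subseteq V^j$ consist of all orderings of its edges. Given a threshold $\Delta$, call $B_1\times\dots\times B_j$ a *dense box* if

$$1\le\max_l|B_l|\le k\qquad\text{and}\qquad|\vec H\cap(B_1\times\dots\times B_j)|>\Delta\max_l|B_l|.$$

**Theorem 4.1.** *Fix $j\ge2$ and $\varepsilon>0$. There is a polynomial time algorithm that, given $H$, $k$ and $\Delta\ge1$, either returns a dense box or halts without one. In the second case, every $S$ with $|S|\le k$ and every $\theta\in[0,\kappa]$ satisfy*

$$e_H(S)\le O(n^\varepsilon)\,\Lambda\,\Delta^\theta\,k^{1+(j-1)(1-\theta)},\qquad\text{where }\Lambda=\max\Bigl\{1,\ \frac{\Delta^{1-\theta}n^\theta}{k}\Bigr\}.\tag{1}$$

For $\theta=\kappa$ the bound is $O(n^\varepsilon)\rho k\Delta$. Smaller values of $\theta$ will be used for signed weights.

The proof uses two lemmas. Write $\langle W\rangle=\max\{|W|,k\}$ and $L=\lfloor j\log_2n\rfloor+1$. For positive vectors $p,q\in\mathbb R^j$ and nonempty $I\subseteq[j]$, put

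$$\Psi_I(p,q)=\max_{i\in I}\ p_i\prod_{l\in I\setminus\{i\}}q_l,\qquad\Psi=\Psi_{[j]}.$$

Here $p_i$ plays the role of the score of the candidate that may be small, and the $q_l$ are the scores of the large ones. Note that $k/n^\theta\ge1$ for $\theta\le\kappa$.

### 4.1 Decomposing a Set of Edges

**Lemma 4.2.** *Given $G\subseteq\vec H$, one can find in polynomial time either a dense box or a family $\mathcal C(G)$ of nonempty subsets of $V$ with the following property. Let $\theta\in[0,\kappa]$ and $U_1,\dots,U_j\subseteq V$. Suppose that $p_l>0$ and $q_l\ge k/n^\theta$ satisfy*

$$|W\cap U_l|\le p_l|W|^\theta\quad\text{and}\quad|W\cap U_l|\le q_l\langle W\rangle^\theta\tag{2}$$

*for all $W\in\mathcal C(G)$ and $l\in[j]$. Then*

$$|G\cap(U_1\times\dots\times U_j)|\le(4jL)^j\,\Lambda\,\Psi(p,q)\,|G|^\theta.$$

*Proof.* We treat, more generally, a nonempty set $G$ whose tuples agree outside a set $I$ of free coordinates. By induction on $|I|$, we prove the bound $(4jL)^{|I|}\Lambda\Psi_I|G|^\theta$. Call a tuple *relevant* if it lies in $U_1\times\dots\times U_j$.

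If $I=\{i\}$, put into the family the set $W$ of values of coordinate $i$. Then $|W|=|G|$, so at most $p_i|G|^\theta$ tuples are relevant.

Let $|I|\ge2$. For $l\in I$ and $a\in V$, let $G_{l,a}$ be the set of tuples of $G$ whose $l$-th coordinate is $a$. Call the pair $(l,a)$ *light* if $1\le|G_{l,a}|\le|G|/k$.

*Tuples that contain a light pair.* For each $l\in I$ and each $D\in\{1,2,4,\dots\}$, consider

$$W=\{a:\ (l,a)\text{ is light and }D\le|G_{l,a}|<2D\}.$$

If $W$ is nonempty, put it into the family. Then recurse on $G_{l,a}$ for each $a\in W$, with free coordinates $I\setminus\{l\}$.

For nonempty $W$ we have both $|W|\le|G|/D$ and $k\le|G|/D$. Hence (2) gives $|W\cap U_l|\le q_l(|G|/D)^\theta$. Since $q_l\Psi_{I\setminus\{l\}}\le\Psi_I$, the number of relevant tuples whose $l$-th coordinate lies in $W$ is at most

$$q_l(|G|/D)^\theta\cdot(4jL)^{|I|-1}\Lambda\Psi_{I\setminus\{l\}}(2D)^\theta\ \le\ 2(4jL)^{|I|-1}\Lambda\Psi_I|G|^\theta.\tag{3}$$

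*The other tuples.* They take fewer than $k$ values in each free coordinate. Repeatedly choose a pair $(l,a)$ with $l\in I$ that occurs in at least one and at most $\Delta$ of the remaining tuples. Assign those tuples to $(l,a)$ and remove them.

Suppose the process stops with tuples left. Then every value of a free coordinate occurs in more than $\Delta$ of them. The product of their coordinate projections is therefore a dense box, and we return it.

Otherwise all these tuples have been assigned, at most $\Delta$ to each pair. For each $l\in I$ and each power of two $D$ with $1\le D\le\Delta$, let $W$ be the set of $a$ such that $(l,a)$ received between $D$ and $2D-1$ tuples. Put $W$ into the family if it is nonempty. Since $|W|\le|G|/D$, the number of relevant tuples assigned to these pairs is at most

$$2D\,p_l(|G|/D)^\theta\ \le\ 2\Delta^{1-\theta}p_l|G|^\theta\ \le\ 2\Lambda\Psi_I|G|^\theta.\tag{4}$$

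The last inequality uses $\Psi_I\ge p_l(k/n^\theta)^{|I|-1}\ge p_lk/n^\theta$.

There are at most $jL$ terms of each of the forms (3) and (4), which completes the induction. The recursion has depth at most $j$ and branching at most $jn$. It does not depend on $\theta$ or on the sets $U_l$. ∎

### 4.2 Greedy Covers

To measure how well a family locates each vertex of $S$, we use the reciprocals of the prices in the greedy set cover algorithm (Chvátal, 1979). They appear only in the analysis.

**Lemma 4.3.** *Let $\mathcal F$ be a family that covers $S$, with positive costs $c(W)$. There is a function $f:S\to(0,\infty)$ such that, for every $u>0$:*

1. *the set $\{a:f(a)\ge u\}$ is covered by members of $\mathcal F$ of total cost at most $|S|/u$;*
2. *each $W\in\mathcal F$ contains at most $u\,c(W)$ vertices $a\in S$ with $f(a)\le u$.*

*Moreover, $f\le\max_W|W\cap S|/c(W)$, and $f(a)\ge1/c(\{a\})$ whenever $\{a\}\in\mathcal F$.*

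*Proof.* Repeatedly choose the set that maximizes the number of newly covered vertices per unit cost. Let $f$ equal this ratio on those vertices. The last sentence of the lemma is then immediate.

The ratios never increase. So the vertices with $f\ge u$ are covered by an initial segment of the chosen sets, whose total cost is $\sum_{f(a)\ge u}1/f(a)\le|S|/u$. At the first step with ratio at most $u$, all vertices with $f\le u$ are still uncovered. Maximality of the ratio at that step gives part 2. ∎

### 4.3 Proof of Theorem 4.1

**The algorithm.** Let $T=\lceil j/\varepsilon\rceil$, and let $\mathcal F_0$ consist of $V$ and all singletons. For $t=0,\dots,T-1$, start with $\mathcal F_{t+1}=\mathcal F_t$. Then perform the following steps for every $i\in[j]$ and all $W_1,\dots,W_j\in\mathcal F_t$.

1. Let $d(a)$ count the tuples of $\vec H$ with $i$-th coordinate $a$ and $l$-th coordinate in $W_l$ for all $l\ne i$. Let $Y$ be a set of $k$ vertices with the largest values of $d$, with ties broken in a fixed order. Put $P=\prod_{l\ne i}(\langle W_l\rangle/k)$.
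2. Suppose that $\sum_{a\in Y}d(a)>k\Delta P$. Form the box with side $Y$ in coordinate $i$ and sides $W_l$ elsewhere. For each $l\ne i$ in turn, keep the $\min\{k,|W_l|\}$ vertices of that side that have the largest degree in the current box. More than $k\Delta$ tuples survive. Return this dense box.
3. Otherwise consider the tuples counted in step 1. Let $G_0$ consist of those with $i$-th coordinate in $Y$, and $G_1$ of those with $i$-th coordinate in $W_i\setminus Y$. Apply Lemma 4.2 to both. Return a dense box if one is found, and otherwise add $\mathcal C(G_0)$ and $\mathcal C(G_1)$ to $\mathcal F_{t+1}$.

We have $|\mathcal F_{t+1}|\le|\mathcal F_t|^jn^{O(j)}$, and $T$ is a constant, so the running time is polynomial.

In step 3, every vertex outside $Y$ has $d(a)\le\Delta P$. Hence

$$|G_0|\le k\Delta P,\qquad|G_1|\le|W_i|\,\Delta P.\tag{5}$$

Note also that $G_0$ does not depend on $W_i$.

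**Scores.** Assume that no dense box is returned, and fix $S$ and $\theta$. Apply Lemma 4.3 to $\mathcal F_t$ with cost $|W|^\theta$, and call the resulting function $f_t$. Apply it again with cost $\langle W\rangle^\theta$, and let $g_t$ be the maximum of the resulting function and the constant $k/n^\theta$.

Both parts of Lemma 4.3 hold for $f_t$ and $g_t$, with $k$ in place of $|S|$. The only new case is part 1 for $g_t$ with $u\le k/n^\theta$, where the single set $V$ has cost $n^\theta\le k/u$. Since $|W\cap S|\le\min\{|W|,k\}$, we also have

$$1\le f_t,\ g_t\le k^{1-\theta}.$$

For a tuple $e=(a_1,\dots,a_j)\in\vec H\cap S^j$, define

$$\psi_t(e)=\max_i\ f_t(a_i)\prod_{l\ne i}g_t(a_l).$$

This number lies in $[1,n^j]$. Therefore every $e$ has a round $t<T$ with

$$\psi_{t+1}(e)\le n^\varepsilon\psi_t(e).\tag{6}$$

It suffices to count the tuples that satisfy (6) for a fixed $t$.

Partition $S$ into at most $L^4$ classes, so that each of $f_t,g_t,f_{t+1},g_{t+1}$ varies by a factor of at most $2$ on each class. Fix classes $U_1,\dots,U_j$ whose product contains a tuple satisfying (6). Let $p_l,q_l$ be the minima of $f_t,g_t$ on $U_l$, and let $p'_l,q'_l$ be the maxima of $f_{t+1},g_{t+1}$ on $U_l$. Then

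$$\Psi(p',q')\le4^jn^\varepsilon\,\Psi(p,q).\tag{7}$$

**Covering with the old scores.** Let $i$ attain the maximum in $\Psi(p,q)$. By part 1 of Lemma 4.3, each $U_l$ has a cover $\mathcal W_l\subseteq\mathcal F_t$ such that

$$\sum_{W\in\mathcal W_i}|W|^\theta\le\frac k{p_i},\qquad\sum_{W\in\mathcal W_l}\langle W\rangle^\theta\le\frac k{q_l}\quad(l\ne i).$$

For each choice of the sets $W_l\in\mathcal W_l$ with $l\ne i$, take the set $G_0$ once, and take the set $G_1$ for every $W_i\in\mathcal W_i$. The resulting collection $\mathcal G$ covers $\vec H\cap(U_1\times\dots\times U_j)$. By (5),

$$\sum_{G\in\mathcal G}|G|^\theta\ \le\ \Delta^\theta\Bigl(k^\theta+\frac k{p_i}\Bigr)\prod_{l\ne i}\frac{k^{1-\theta}}{q_l}\ \le\ \frac{2\Delta^\theta k^{1+(j-1)(1-\theta)}}{\Psi(p,q)}.\tag{8}$$

The last step uses $p_i\le k^{1-\theta}$.

**Counting with the new scores.** For each $G\in\mathcal G$, the family $\mathcal C(G)$ is contained in $\mathcal F_{t+1}$. By part 2 of Lemma 4.3, condition (2) holds with $p'$ and $q'$. Also $q'_l\ge k/n^\theta$. Lemma 4.2, together with (7) and (8), now gives

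$$|\vec H\cap(U_1\times\dots\times U_j)|\le2(16jL)^j\,n^\varepsilon\Lambda\,\Delta^\theta k^{1+(j-1)(1-\theta)}.$$

Sum over the $T$ rounds and the at most $L^{4j}$ choices of classes. Running the argument with $\varepsilon/2$ in place of $\varepsilon$ absorbs the logarithms and proves (1). ∎

## 5 A Polynomial Time Approximation Algorithm

We now prove Theorem 3.1. Below, $c$ denotes a positive constant that depends only on $j$ and may change from line to line.

### 5.1 Collecting Dense Boxes

A dense box may have far fewer than $k$ vertices, so we combine several.

**Lemma 5.1.** *Given $H$, one can find in polynomial time a set $K$ with $|K|<k$ such that one of the following holds.*

1. *Every edge of $H$ lies inside $K$.*
2. *For some $\Delta\ge1$, the hypergraph of edges not inside $K$ satisfies (1). In this case one also finds a set $K'$, with $k\le|K'|\le(j+1)k$, such that $H[K']$ has minimum degree at least $c\Delta$.*

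*Proof.* For each $\Delta=\frac12,1,2,4,\dots$, start with $K=\emptyset$ and repeat the following step. Apply Theorem 4.1 to the edges not inside $K$. (For $\Delta=\frac12$, any single edge is a dense box, so we take one if it exists.) A dense box with largest side $m$ gives more than $\Delta m/j!$ edges on at most $jm$ vertices. Repeatedly deleting vertices of low degree leaves a nonempty subhypergraph of minimum degree at least $\Delta/(j\cdot j!)$. Add its vertices to $K$.

Stop when $|K|\ge k$ or no box is returned. The set $K$ grows at every step, and its final size is at most $(j+1)k$.

There are no dense boxes for $\Delta\ge k^{j-1}$, so there is a least $\Delta$ whose run ends with $|K|<k$. If it is $\frac12$, the first case holds. Otherwise let $K'$ be the set produced at $\Delta/2$. ∎

Let $\gamma\ne0$. For $\eta=2^{-i}\|\gamma\|_\infty$ with $0\le i\le\lceil j\log_2k\rceil$, define the hypergraph $H_\eta=\{\sigma:|\gamma_\sigma|\ge\eta\}$. Every $k$-set $S$ satisfies

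$$|\gamma(S)|\le\|\gamma\|_\infty+2\sum_\eta\eta\,e_{H_\eta}(S).\tag{9}$$

There are only $O(\log n)$ terms. After rescaling $\varepsilon$, it is therefore enough to bound each term, uniformly in $S$, by $O(\rho n^\varepsilon)|\gamma(\tau)|$ for a $k$-set $\tau$ that we can find. The algorithm returns the best of these sets.

We will use a simple shrinking step. If $k\le|U|\le(2j+2)k$, we can find a $k$-set $\tau\subseteq U$ with

$$|\gamma(\tau)|\ge c\,|\gamma(U)|.\tag{10}$$

Indeed, the average of $\gamma(U\setminus\{a\})$ over $a\in U$ is $(1-j/|U|)\gamma(U)$. Greedy deletion thus retains at least the fraction $\binom kj/\binom{|U|}j\ge c$.

### 5.2 Nonnegative Weights

*Proof of Theorem 3.1, case 1.* Any $k$-set that contains a heaviest $j$-set accounts for the first term of (9). For the other terms, apply Lemma 5.1 to $H_\eta$.

Any $k$-set that contains $K$ has weight at least $\eta\,e_{H_\eta}(K)$. In the second case of the lemma, (1) with $\theta=\kappa$ shows that the edges not inside $K$ contribute at most $O(n^\varepsilon)\rho\,\eta k\Delta$. Applying (10) to $K'$ gives a $k$-set of weight at least $c\,\eta k\Delta$. ∎

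### 5.3 Signed Weights

When signs are present, a vertex of degree $\Delta$ can be relied on only for a contribution of order $\sqrt\Delta$. The next lemma shows that, for small cliques, the bound (1) also grows no faster than $\sqrt\Delta$.

**Lemma 5.2.** *If $\kappa\le\kappa_j$ and $H$ satisfies (1), then $e_H(S)\le O(n^\varepsilon)\rho k\sqrt\Delta$ whenever $|S|\le k$.*

*Proof.* If $\Delta\ge k$, then $e_H(S)\le k^j=\rho k\cdot k^{(j-1)\kappa}$, and $(j-1)\kappa\le1/2$.

Otherwise write $\Delta=k^\alpha$ with $0\le\alpha<1$, and put $\nu=1/\kappa$. Choose $\theta=(1-\alpha)/(\nu-\alpha)$, which lies in $[0,\kappa]$. Then $\Lambda=1$, and (1) becomes $e_H(S)\le O(n^\varepsilon)k^{j-\phi(\alpha)}$, where

$$\phi(\alpha)=\frac{(1-\alpha)(j-1-\alpha)}{\nu-\alpha}=j-\nu-\alpha+\frac{(\nu-1)(\nu-j+1)}{\nu-\alpha}.$$

Since $\nu>j-1$, the function $\phi$ is convex on $[0,1]$. Also $\phi(0)=(j-1)\kappa$ and $\phi'(0)=-j\kappa+(j-1)\kappa^2\ge-1/2$. Hence $\phi(\alpha)\ge(j-1)\kappa-\alpha/2$, which is the claim. ∎

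We next give a constructive form of the mixed-norm inequality of Bohnenblust and Hille (1931), adapted to sets of exactly $k$ nodes. Define

$$Q(K)=\sum_{a\in K}\Bigl(\sum_{\sigma:\ a\in\sigma\subseteq K}\gamma_\sigma^2\Bigr)^{1/2}.$$

**Lemma 5.3.** *If $|K|\le(j+1)k$ and $n\ge(2j+2)k$, one can find in polynomial time a $k$-set $\tau$ with $|\gamma(\tau)|\ge c\,Q(K)$.*

*Proof.* Let $F(z)=\sum_{\sigma\subseteq K}\gamma_\sigma\prod_{a\in\sigma}z_a$.

A multilinear polynomial $h$ of degree $j-1$ in independent uniform signs satisfies $\mathbb Eh^4\le9^{j-1}(\mathbb Eh^2)^2$ (Bonami, 1970). By Hölder's inequality, $\mathbb E|h|\ge3^{1-j}(\mathbb Eh^2)^{1/2}$. Applying this to each partial derivative gives $\mathbb E\|\nabla F(z)\|_1\ge3^{1-j}Q(K)$. The calculation needs only $4(j-1)$-wise independence, which is available in a sample space of polynomial size (Alon, Babai and Itai, 1986). We can therefore find sign vectors $z,y$ with

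$$y^T\nabla F(z)\ge c\,Q(K).$$

Split $K$ into four groups according to the pair $(z_a,y_a)$. Restricting $F$ to vectors that are constant on each group gives a polynomial of degree at most $j$ in four variables. The number $y^T\nabla F(z)$ is a fixed linear functional of this polynomial, and the polynomial is determined by its values on the grid $\{0,1/j,\dots,1\}^4$. So some grid point gives $w\in[0,1]^K$ with $|F(w)|\ge c\,Q(K)$. Since $|F|$ is convex in each coordinate, we can round $w$ one coordinate at a time to a set $U\subseteq K$ with $|\gamma(U)|\ge c\,Q(K)$.

To correct the size, choose disjoint $k$-sets $Z_1,\dots,Z_{j+1}$ outside $K$. Every $j$-set misses at least one of them, so

$$\sum_{J\subseteq[j+1]}(-1)^{|J|}\,\gamma\Bigl(U\cup\bigcup_{l\in J}Z_l\Bigr)=0.$$

Some term with $J\ne\emptyset$ therefore has absolute value at least $2^{-j-1}|\gamma(U)|$. Its set has between $k$ and $(2j+2)k$ elements, and (10) finishes the proof. ∎

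*Proof of Theorem 3.1, case 2.* Since $k\le\sqrt n$, either $n\ge(2j+2)k$, or $n$ is bounded and exhaustive search suffices. Lemma 5.3, applied to a $j$-set of largest $|\gamma_\sigma|$, accounts for the first term of (9).

For the other terms, apply Lemma 5.1 to $H_\eta$. Every degree in $H_\eta[K]$ is at most $k^{j-1}$, so

$$\eta\,e_{H_\eta}(K)\le k^{(j-1)/2}\sum_{a\in K}\eta\sqrt{\deg_{H_\eta[K]}(a)}\le\rho\,Q(K).$$

In the second case of Lemma 5.1, we have $Q(K')\ge c\,\eta k\sqrt\Delta$. By Lemma 5.2, the edges not inside $K$ contribute at most $O(n^\varepsilon)\rho\,Q(K')$. Applying Lemma 5.3 to $K$ and $K'$ gives the required $k$-sets. ∎

## 6 Conditional Optimality

We use the following case of the Hypergraph Dense versus Random conjecture of Chlamtáč, Dinitz and Makarychev (2017).

**Conjecture 6.1.** *Fix $j\ge2$, $0<\kappa_0\le1/2$ and $0<\varepsilon<1$, and let $k=\lfloor n^{\kappa_0}\rfloor$. No polynomial time algorithm does both of the following:*

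1. *accept every $j$-uniform hypergraph on $n$ vertices in which some $k$-set spans at least $k^{1-\varepsilon}\rho$ edges;*
2. *reject, with probability $1-o(1)$, the random hypergraph whose edges are present independently with probability $k^{1-j}$.*

**Theorem 6.2.** *Assume Conjecture 6.1, with the same parameters. No deterministic polynomial time algorithm approximates Densest $k$-Subhypergraph within $\rho n^{-\varepsilon}$. Nor can one compute, for every $b$, a feasible solution of $(\mathcal D)$ within a factor $\rho n^{-\varepsilon}$ of the optimum, even when $\delta=0$.*

*Proof.* Put $r=\rho n^{-\varepsilon}$ and $v=\lceil k^{1-\varepsilon}\rho\rceil$. Let $h$ be the indicator vector of the edges of the input hypergraph. In the first case of the conjecture, $\|A^Th\|_\infty\ge v$.

In the random case, each $k$-set has at most $k$ edges in expectation. A Chernoff bound and a union bound over the $k$-sets give, with probability $1-o(1)$,

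$$\|A^Th\|_\infty\le8k\ln n<kn^{\varepsilon/2}\le v/r.$$

An $r$-approximation would distinguish the two cases, which proves the first assertion.

Now suppose that $(\mathcal D)$ with $\delta=0$ has an $r$-approximation. Run the ellipsoid method on the polytope

$$\{Ax:\|x\|_1\le1\}\cap\{b:h^Tb\ge v\}.$$

Its defining inequalities have polynomial encoding length, because the first set is a convex hull of vectors with entries in $\{0,\pm1\}$.

At a query $b$ with $h^Tb\ge v$, compute the approximate dual solution $\gamma$. If $b^T\gamma>1$, then $\gamma$ separates $b$ from the polytope. Otherwise, duality shows that $b=Ax$ for some $x$ with $\|x\|_1\le r$. Then $v\le h^TAx\le r\|A^Th\|_\infty$, and we stop and accept. If the method declares the polytope empty, then $\|A^Th\|_\infty<v$, and we reject. This procedure contradicts the conjecture. ∎

## 7 Conclusions

Densest $k$-Subhypergraph can be approximated up to the log-density threshold for every fixed edge size. For $k\le n^{\kappa_j}$, the same ratio is attainable for Radon basis pursuit. Under Conjecture 6.1, the best exponent of a polynomial time duality gap in this range is exactly $(j-1)\kappa(1-\kappa)$. For example, it is $3/16$ for pairwise data and cliques of size $n^{1/4}$.

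Three limitations remain. We have not determined the exponent for signed weights when $k>n^{\kappa_j}$. The lower bound for basis pursuit applies to methods that produce a dual solution, as column generation does, and we have not proved it for methods that return only $x$. Finally, the running time is $n^{j^{O(j/\varepsilon)}}$ times a polynomial in the input length, so the algorithm is not practical as it stands.

## References

Alon, N., Babai, L. and Itai, A. (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms* 7.

Bhaskara, A., Charikar, M., Chlamtáč, E., Feige, U. and Vijayaraghavan, A. (2010). Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. *STOC*.

Bohnenblust, H. F. and Hille, E. (1931). On the absolute convergence of Dirichlet series. *Ann. of Math.* 32.

Bonami, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* 20.

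Bresler, G., Guo, C., Polyanskiy, Y. and Yao, A. (2025). Partial and exact recovery of a random hypergraph from its graph projection. arXiv:2502.14988.

Carr, R. and Vempala, S. (2002). Randomized metarounding. *Random Structures & Algorithms* 20.

Chlamtáč, E., Dinitz, M., Konrad, C., Kortsarz, G. and Rabanca, G. (2018). The densest $k$-subhypergraph problem. *SIAM J. Discrete Math.* 32.

Chlamtáč, E., Dinitz, M. and Makarychev, Y. (2017). Minimizing the union: tight approximations for small set bipartite vertex expansion. *SODA*.

Chlamtáč, E. and Manurangsi, P. (2018). Sherali–Adams integrality gaps matching the log-density threshold. *APPROX*.

Chvátal, V. (1979). A greedy heuristic for the set-covering problem. *Math. Oper. Res.* 4.

Gottlieb, D. H. (1966). A certain class of incidence matrices. *Proc. Amer. Math. Soc.* 17.

Grötschel, M., Lovász, L. and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

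Jiang, X., Yao, Y., Liu, H. and Guibas, L. (2011). Compressive network analysis. arXiv:1104.4605.
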